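# Sampling from Rewards Is Density Estimation: The Value of Exploration for General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to sample from the softmax of unknown rewards is known to need little exploration when there are finitely many arms. We ask how much exploration can gain when the arm set and the structure of the rewards are arbitrary.

Consider any infinite class of targets whose log-densities are bounded and form a totally bounded set in the supremum norm. With Gaussian noise of variance $\sigma^2$, we show that the minimax cumulative KL regret over $T$ rounds is $(1+o(1))\,\sigma^2\mathcal C_{\lceil T/\sigma^2\rceil}$. Here $\mathcal C_n$ is the minimax cumulative risk of estimating the target from $n$ exact samples. A greedy algorithm attains this value, including the leading constant. Moreover, *every* algorithm is matched by a greedy one on *every* instance, up to a factor $1+\epsilon$ and an additive term independent of $T$.

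We also locate the limits of this phenomenon. For total variation regret and simple regret, exploration can give superpolynomial gains. For unbounded classes, the regret is the sum of a density estimation term and a mode-finding term, up to a factor of order $\sqrt{\log T}$.

## 1 INTRODUCTION

Neural samplers, generative flow networks and KL-regularized fine-tuning all try to learn a distribution $p\propto e^{r}\mu$ from evaluations of a reward $r$, with no samples from $p$. Each must decide whether to evaluate only its own current samples or to spend evaluations elsewhere in order to learn faster.

Pedramfar and Ravanbakhsh (2025) formalized this question as the multi-armed sampling problem. For $k$ unrelated arms, they showed that playing the softmax of the estimated rewards, after a short warm-up, is optimal in $T$ up to logarithmic factors. Regret bounds for greedy sampling are now also known for function classes (Wu et al., 2025; Wang et al., 2026; Pedramfar and Ravanbakhsh, 2026).

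These upper bounds do not tell us whether an algorithm designed for a particular class could do much better. In a structured class, one arm can reveal the rewards of many others. In reward maximization, exploiting such arms can beat even optimism and Thompson sampling by an arbitrarily large factor (Lattimore and Szepesvári, 2017). Practical samplers rely on function approximation, so the structured case is the one that matters for them.

We show that, for cumulative KL regret and to first order, exploration gains nothing. The argument has three steps.

* An algorithm that samples from the target already knows the rewards it is about to observe, up to a constant. It can therefore gain information only by incurring regret, and each nat costs at least about $\sigma^2$.
* All algorithms with low regret collect about the same amount of information, namely the amount in $T/\sigma^2$ exact samples.
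* The greedy algorithm pays only about $\sigma^2$ per nat.

Appendix A discusses related work and the origins of our tools.

### 1.1 Outline and Contributions

1. We prove two relations between regret and information that hold for all algorithms (Theorem 1). They give a lower bound with the exact leading constant (Theorem 2).
2. We show that greedy sampling matches this bound for every prior (Theorem 3).
3. Our main result (Theorem 4) shows that greedy algorithms match every algorithm instance by instance, and identifies the minimax regret. It is non-asymptotic and assumes no convexity, differentiability or finite dimension.
4. We show that the conclusion fails for total variation regret and for simple regret (Theorem 5).
5. For arbitrary classes, we reduce the need for exploration to finding the target density up to a constant factor (Theorem 6).

**Table 1.** Cumulative policy-level KL regret, with the temperature, reward range and noise level held fixed.

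| Reference | Class | Algorithm | Upper bound | Lower bound |
|---|---|---|---|---|
| Pedramfar and Ravanbakhsh (2025) | $k$ arms, $k$ fixed | greedy with warm-up | $\tilde O(1)$ | $\Omega(1)$ |
| Ji et al. (2026) | $k$ arms | optimistic | $\tilde O(k\log^2T)$ | $\Omega(k\log T)$ |
| Zhao et al. (2025) | $N$ functions, eluder dimension $d_E$ | optimistic | $O(d_E\log NT)$ | none given |
| Wang et al. (2026) | $N$ functions | greedy | $O(\log T\log NT)$ | none given |
| Corollary 1 | any infinite sup-norm compact class | greedy | $(1+o(1))\sigma^2\mathcal C_{\lceil T/\sigma^2\rceil}$ | $(1-o(1))\sigma^2\mathcal C_{\lceil T/\sigma^2\rceil}$ |

## 2 PROBLEM SETUP

The arms form a probability space $(\mathcal A,\mu)$, where $\mu$ plays the role of the reference policy. A *class* $\mathcal G$ is a set of measurable functions $g:\mathcal A\to\mathbb R$ with $\int e^g\,d\mu=1$. The *target* $p_g$ is the distribution with density $e^g$. We identify distributions with their $\mu$-densities when these exist.

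An environment consists of an unknown $g\in\mathcal G$ and an unknown log-normalizer $c\in\mathbb R$. Its reward is $r=g+c$. In round $t\le T$, an algorithm $\mathsf A$ chooses a distribution $\pi_t$ from the history $h_{t-1}=(a_s,y_s)_{s<t}$. It draws $a_t\sim\pi_t$ and observes
$$y_t=g(a_t)+c+\sigma\xi_t .$$
The $\xi_t$ are independent standard normal variables, and $\sigma>0$ is known. An algorithm may use an independent random seed, which we count as part of the history.

A *prior* $w$ is a finitely supported distribution on $\mathcal G$. Finite support avoids measurability questions, and no bound below depends on the size of the support.

## 3 NOTIONS OF REGRET AND COMPLEXITY

### 3.1 Regret

Unless stated otherwise, $d(\pi,p)$ is either the reverse divergence $\mathrm{KL}(\pi\|p)$ or the forward divergence $\mathrm{KL}(p\|\pi)$. Both dominate the squared Hellinger distance $H^2(\pi,p)=\int(\sqrt{d\pi}-\sqrt{dp})^2$.

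We use the cumulative policy-level regret of Pedramfar and Ravanbakhsh (2025):
$$\mathcal R_T(\mathsf A,g)=\sup_{c}\,\mathbb E_{g,c}\sum_{t=1}^T d(\pi_t,p_g).$$
The Bayes regret is $\mathcal R_T(\mathsf A,w)=\mathbb E_{g\sim w}\mathcal R_T(\mathsf A,g)$. The minimax regret is $\mathcal R_T^*=\inf_{\mathsf A}\sup_g\mathcal R_T(\mathsf A,g)$.

### 3.2 The density estimation benchmark

Let $g\sim w$ and, given $g$, let $X^n=(X_1,\dots,X_n)$ be independent samples from $p_g$. Define
$$I_n(w)=I(g;X^n),\qquad \mathcal C_n=\sup_w I_n(w).$$
The mutual information $I_n(w)$ is the cumulative KL risk of the Bayes density estimator. By the redundancy–capacity theorem, $\mathcal C_n$ is the minimax cumulative KL risk (Haussler, 1997). Our proofs use only the definitions. Throughout,
$$n=\lceil T/\sigma^2\rceil .$$

### 3.3 Coarse covers

An *$(\epsilon,\delta)$-cover* of size $N$ is a list of measurable functions $g_1,\dots,g_N$ with the following property. Each $g\in\mathcal G$ has an index $J(g)$ for which
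$$E_g=\{a:|g(a)-g_{J(g)}(a)|>\epsilon\}$$
satisfies $\mu(E_g)\le\delta$. The sets $\{g:J(g)=j\}$ are called *cells*. The cover is *uniform* if every $E_g$ is empty, and we then take $\delta=0$. Put
$$\eta=e^{1/\epsilon}\delta,\qquad K=1+\log N+T\eta .$$
For a uniform cover, $K=1+\log N$ does not depend on $T$.

**Assumptions for Sections 4–6.** All $g\in\mathcal G$ satisfy $|g|\le B$, where $B\ge1$. This holds when the rewards take values in an interval of length $B$. We fix an $(\epsilon,\delta)$-cover, which must be uniform if $d$ is the forward divergence. By clipping, we may assume $|g_j|\le B$. We take $0<\epsilon\le\epsilon_0$. The constants $\epsilon_0>0$ and $C$ depend only on $B$ and $\sigma$, and $C$ may change from line to line.

## 4 RELATION BETWEEN REGRET AND INFORMATION

Let $I(g;h_T)$ be the information that an algorithm collects when $g\sim w$ and $c=0$.

**Theorem 1.** *For every algorithm $\mathsf A$ and prior $w$, with $R=\mathcal R_T(\mathsf A,w)$,*
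$$\sigma^2 I(g;h_T)\le(1+C\epsilon)R+CK, \tag{1}$$
$$|I(g;h_T)-I_n(w)|\le C\big(\epsilon I_n(w)+\epsilon R+K\big). \tag{2}$$

See Appendix C for the proof.

Inequality (1) gives the price of information. Inequality (2) says that $\sigma^2$ reward evaluations are worth one exact sample. We prove it by exchanging evaluations for samples one round at a time. To second order, the information in both is determined by the same posterior variance.

## 5 LOWER BOUNDS

**Theorem 2.** *For every algorithm $\mathsf A$ and prior $w$,*
$$\mathcal R_T(\mathsf A,w)\ge(1-C\epsilon)\,\sigma^2I_n(w)-CK .$$

*Proof.* We may assume $R=\mathcal R_T(\mathsf A,w)<\infty$. By (2), $I(g;h_T)\ge(1-C\epsilon)I_n(w)-C\epsilon R-CK$. Substitute this into (1) and rearrange. ∎

The proof uses only $c=0$, so the bound also holds for algorithms that are told the normalizing constant.

## 6 AN OPTIMAL ALGORITHM

Algorithm 1 plays the softmax of the posterior mean reward. It has no warm-up and no bonus.

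> **Algorithm 1: Greedy sampling $\mathsf G_w$.** The input is a prior $w$. For $t=1,2,\dots$:
> 1. Set $w_t(g)\propto w(g)\exp\big(-\frac1{2\sigma^2}\min_{c}\sum_{s<t}(y_s-g(a_s)-c)^2\big)$.
> 2. Set $\hat r_t=\sum_g w_t(g)\,g$.
> 3. Draw $a_t$ from $\pi_t\propto e^{\hat r_t}\mu$ and observe $y_t$.

Its actions do not depend on $c$, and $e^{-2B}\le\pi_t\le e^{2B}$.

**Theorem 3.** *For every prior $w$,*
$$\mathcal R_T(\mathsf G_w,w)\le(1+C\epsilon)\,\sigma^2I_n(w)+CK .$$

See Appendix D for the proof.

Call an algorithm *greedy* if it draws a prior $w$ from a finite list before the first round and then runs $\mathsf G_w$. The next theorem is our main result. It holds instance by instance, with no averaging over environments.

**Theorem 4.** *Suppose in addition that $\mathcal G$ is totally bounded in $L_2(\mu)$.*

*(a) For every algorithm $\mathsf A$ and horizon $T$, there is a greedy algorithm $\mathsf G$ such that*
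$$\mathcal R_T(\mathsf G,g)\le(1+C\epsilon)\,\mathcal R_T(\mathsf A,g)+CK\qquad\text{for all }g\in\mathcal G .$$

*(b) The minimax regret satisfies*
$$\big|\mathcal R_T^*-\sigma^2\mathcal C_n\big|\le C(\epsilon\,\mathcal C_n+K),$$
*and a greedy algorithm achieves the upper bound.*

See Appendix E for the proof. The added hypothesis is necessary for sublinear reverse-KL regret, by Theorem 6.

**Corollary 1.** *Let $\mathcal G$ be bounded, totally bounded in the supremum norm, and contain infinitely many distinct targets. Then, for both KL divergences,*
$$\mathcal R_T^*=(1+o(1))\,\sigma^2\,\mathcal C_{\lceil T/\sigma^2\rceil},$$
*and greedy algorithms attain this value.*

*Proof.* For the uniform prior on $m$ distinct targets, $I_n(w)\to\log m$. Hence $\mathcal C_n\to\infty$. Apply Theorem 4(b) with a uniform cover, let $T\to\infty$, and then let $\epsilon\to0$. ∎

Known values of $\mathcal C_n$ now give results for sampling.

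* **Linear rewards.** Let $r=\theta^\top\phi$ with $\phi$ bounded. Suppose the resulting exponential family is minimal and $\theta$ ranges over a compact convex body in $\mathbb R^D$. Then $\mathcal C_n=\frac D2\log n+O(1)$ (Clarke and Barron, 1994). Taking $\epsilon=1/\log T$ gives
$$\mathcal R_T^*=\tfrac12 D\sigma^2\log T+O(\log\log T).$$
For $k$ arms with rewards in $[0,B]$, this holds with $D=k-1$.

* **Hölder rewards.** For an $s$-Hölder ball on $[0,1]^D$ with uniform $\mu$, we have $\log N=O(\epsilon^{-D/s})$ and $\mathcal C_n\asymp n^{D/(2s+D)}$ (see Yang and Barron, 1999). For every $s>0$, greedy sampling is therefore minimax optimal up to a factor $1+O(\mathcal C_n^{-s/(s+D)})$.

* **Non-compact domains.** Take a Hölder ball on $\mathbb R^D$ with Gaussian $\mu$. Covering only a ball of radius $O(\sqrt{\log T})$ gives $\delta=T^{-2}$ and, for fixed $\epsilon$, $K=O((\log T)^{D/2})=o(\mathcal C_n)$. The conclusion of Corollary 1 thus holds for reverse KL.

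**Remark 1.** For the target $e^{\beta r}\mu$ at inverse temperature $\beta$, rescaling the observations replaces $\sigma$ by $\beta\sigma$. One exact sample is then worth $(\beta\sigma)^2$ evaluations.

**Remark 2.** The constant $C$ grows rapidly with $B$ and $1/\sigma$, although the leading term is free of it. The priors in Theorem 4 may depend on $T$ and come from a minimax argument. We make no claim about computational efficiency.

## 7 WHEN EXPLORATION MATTERS

### 7.1 Other notions of regret

With finitely many arms, greedy sampling is also nearly optimal for total variation regret and for the simple regret $\mathbb E\,d(\pi_T,p_g)$ (Pedramfar and Ravanbakhsh, 2025). This does not extend to structured classes.

**Theorem 5.** *There is a class satisfying the hypotheses of Corollary 1 with the following worst-case regrets.*

*(a) Every algorithm whose densities $\pi_t$ are bounded by a fixed constant has cumulative total variation regret $\Omega(\sqrt T)$ and simple KL regret $\Omega(1/T)$.*

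*(b) One algorithm has cumulative total variation regret $O(\log^4T)$, and another has simple KL regret $e^{-\Omega(T^{1/4})}$.*

See Appendix F for the proof. Part (a) covers every rule that plays the softmax of a uniformly bounded function. This includes greedy sampling, Thompson sampling and clipped optimism.

### 7.2 Unbounded classes

Now let $\mathcal G$ be arbitrary and let $d$ be the reverse divergence. Fix $L\ge1$. The part of the divergence due to gross errors is
$$M(\pi,p)=\int_{\{|\log(p/\pi)|>L\}}\Big(\pi\log\frac\pi p-\pi+p\Big)d\mu ,$$
with $M=\infty$ if $\pi$ has no density. It vanishes when $\pi$ is within a factor $e^L$ of $p$ everywhere.

The *mode-finding regret* $\mathcal M_T$ is the minimax regret with $M$ in place of $d$. Also let
$$\mathcal D_T=\inf_{\gamma>0}\{T\gamma^2+\log N_H(\gamma)\},$$
where $N_H(\gamma)$ is the Hellinger covering number of the targets, with centers in the class. This is the usual entropy rate for density estimation.

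**Theorem 6.** *For every class and every $T\ge2$, with $C'$ depending only on $L$ and $\sigma$,*
$$\mathcal M_T\le\mathcal R_T^*\le C'(1+\mathcal M_T+\mathcal D_T),\qquad \mathcal D_T\le C'\big(1+\mathcal R_T^*\sqrt{\log T}\big).$$
*Moreover, $\mathcal R_T^*=o(T)$ if and only if $\mathcal M_T=o(T)$ and the targets are totally bounded in Hellinger distance. If $|g|\le L$ for all $g\in\mathcal G$, then $\mathcal M_T=0$ and the factor $\sqrt{\log T}$ can be removed.*

See Appendix G for the proof. The theorem does not evaluate $\mathcal M_T$. It shows that any method for locating the modes can be turned into an accurate sampler by a greedy correction, at the cost of density estimation.

---

## A RELATED WORKS

**Sampling and KL-regularized bandits.** The closest results appear in Table 1. Those of Zhao et al. (2025) and Wang et al. (2026) also allow contexts, and Wu et al. (2025) study preference feedback. We treat neither. Pedramfar and Ravanbakhsh (2026) bound the regret of greedy, optimistic and posterior sampling by sums of squared confidence widths. To our knowledge, no earlier work gives matching lower bounds for each class, or an instance-wise comparison with all algorithms.

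**Information and regret.** Bounding regret by information gain follows Russo and Van Roy (2016), and conditioning on a partition of the class follows Dong and Van Roy (2018). Inequality (1) runs in the opposite direction and holds for all algorithms. The link between posterior variance and information in Gaussian noise is classical (Duncan, 1970; Guo et al., 2005). Lai and Robbins (1979) found an exact cost $\sigma^2\log T$ in a one-dimensional adaptive design problem. The passage from Bayes regret to worst-case regret is standard; see Bubeck et al. (2015).

**Comparison of experiments.** Regression and density estimation on an interval are both asymptotically equivalent to white noise models when the smoothness exceeds $1/2$ (Brown and Low, 1996; Nussbaum, 1996). Inequality (2) compares only mutual information, but it allows adaptive designs and needs no such smoothness. Its proof adapts the tensorization of the "more capable" order of Körner and Marton (1977) and the Lindeberg replacement method (Korada and Montanari, 2011).

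## B USEFUL LEMMAS

**Lemma 1.** *Let $U$ be a random variable with $|U|\le4B$. Write $v=\operatorname{Var}U$, $\tau=\mathbb E|U-\mathbb EU|^3$ and $\Lambda(s)=\log\mathbb Ee^{sU}$. Then $v^2\le C\tau$, $\tau\le Cv$, and the following hold.*

*(i) Both $\Lambda(1)-\Lambda'(0)$ and $\Lambda'(1)-\Lambda(1)$ are within $C\,\mathbb E|U|^3$ of $v/2$.*

*(ii) If $\xi$ is an independent standard normal and $\sigma^2\le s^2\le2\sigma^2$, then $|s^2I(U;U+s\xi)-v/2|\le C\tau$.*

*(iii) If $\mathbb P(|U|>x)\le b$, then $v\le x^2+Cb$ and $\tau\le4xv+Cb$.*

*Proof.* The first claims follow from $v^{3/2}\le\tau$ and boundedness. Let $U'$ be an independent copy of $U$.

(i) The two quantities equal $\int_0^1(1-s)\Lambda''(s)ds$ and $\int_0^1s\Lambda''(s)ds$, and $\Lambda''(0)=v$. The derivative $\Lambda'''(s)$ is the third central moment under a tilted law with bounded density. Hence $|\Lambda'''|\le C\,\mathbb E|U|^3$ on $[0,1]$.

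(ii) Center $U$, and let $P$ be the law of $U+s\xi$. Then $I(U;U+s\xi)=v/(2s^2)-\mathrm{KL}(P\|\mathcal N(0,s^2))$. Since $\mathbb E[UU']=0$, the last divergence is at most
$$\chi^2(P\|\mathcal N(0,s^2))=\mathbb Ee^{UU'/s^2}-1\le Cv^2\le C\tau .$$

(iii) Use $v\le\mathbb EU^2$ and $\tau\le\mathbb E|U-U'|^3$. Outside an event of probability $2b$ we have $|U-U'|\le2x$, and $\mathbb E(U-U')^2=2v$. ∎

**Lemma 2.** *Let $w$ be a prior supported in one cell, and let $\pi$ be any distribution on $\mathcal A$. Put*
$$\bar p=\mathbb E_wp_g,\quad v(a)=\operatorname{Var}_wg(a),\quad V=\tfrac12\int v\,\bar p\,d\mu,\quad \rho=\mathbb E_w\,d(\pi,p_g).$$
*Let $a\sim\pi$ be independent of $g\sim w$, and let $y=g(a)+\sigma\xi$. Then $V\le C(\epsilon^2+\delta)$, and:*

*(a) $|I(g;X^k)-kV|\le C(\epsilon V+\delta)$ for $0\le k\le\lceil2/\sigma^2\rceil$;*

*(b) $\rho\ge V-C(\epsilon V+\delta)$;*

*(c) $|\sigma^2I(g;a,y)-V|\le C(\epsilon V+\epsilon\rho+\eta)$.*

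*Proof.* Let $j$ be the index of the cell. Let $m(a)$ and $\tau(a)$ be the mean and third absolute central moment of $g(a)$, and let $b(a)=w\{g:a\in E_g\}$. Then $\int b\,d\mu\le\delta$. Lemma 1(iii), applied to $g(a)-g_j(a)$, gives
$$v\le\epsilon^2+Cb,\qquad\tau\le4\epsilon v+Cb. \tag{3}$$
Since $e^{-B}\le\bar p\le e^B$, we obtain the bound on $V$, and also
$$\int\tau\,d\mu\le C(\epsilon V+\delta). \tag{4}$$
Write $\Lambda_a(s)=\log\mathbb E_we^{s(g(a)-m(a))}$.

(a) We have
$$I(g;X_1)=\int\big(\mathbb E_w[ge^g]-\bar p\log\bar p\big)d\mu=\int\bar p(a)\big(\Lambda_a'(1)-\Lambda_a(1)\big)\mu(da).$$
By Lemma 1(i), this is within $C\int\tau\,d\mu$ of $V$.

For $i\ge2$, conditional independence gives $I(g;X_i\mid X^{i-1})=I(g;X_i)-I(X_i;X^{i-1})$. Bounding KL by $\chi^2$,
$$I(X_i;X^{i-1})\le\iint\frac{\operatorname{Cov}_w\big(p_g(a),\,p_g^{\otimes(i-1)}(x)\big)^2}{\bar p(a)\,\mathbb E_wp_g^{\otimes(i-1)}(x)}\,\mu(da)\,\mu^{\otimes(i-1)}(dx).$$
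The denominator is bounded below. The exponential is Lipschitz on bounded sets, so $\operatorname{Var}_wp_g(a)\le Cv(a)$ and $\operatorname{Var}_wp_g^{\otimes(i-1)}(x)\le C\sum_lv(x_l)$. By Cauchy–Schwarz, the display is at most
$$C\Big(\int v\,d\mu\Big)^2\le C\int v^2d\mu\le C\int\tau\,d\mu .$$
Sum over $i\le k$ and use (4).

(b) For the forward divergence, $\rho\ge I(g;X_1)$, and (a) applies. For the reverse divergence, the Gibbs variational principle gives
$$\rho\ge-\log\int e^md\mu\ge1-\int e^md\mu=\int\bar p(a)\big(1-e^{-\Lambda_a(1)}\big)\mu(da).$$
By Lemma 1, $|\Lambda_a(1)-v/2|\le C\tau$ and $\Lambda_a(1)^2\le Cv^2\le C\tau$. Now use $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, together with (4).

(c) We may assume $\rho<\infty$. We first show that
$$\int b\,d\pi\le\epsilon\rho+C\eta. \tag{5}$$
For the forward divergence, the cover is uniform and $b=0$. For the reverse divergence, the Donsker–Varadhan inequality gives
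$$\pi(E_g)/\epsilon\le\mathrm{KL}(\pi\|p_g)+\log\big(1+e^{1/\epsilon}p_g(E_g)\big),$$
and averaging over $g$ gives (5).

Let $W=\frac12\int v\,d\pi$. Lemma 1(ii), (3) and (5) give
$$|\sigma^2I(g;a,y)-W|\le C\int\tau\,d\pi\le C(\epsilon W+\epsilon\rho+\eta). \tag{6}$$

It remains to compare $W$ with $V$. Write $v=v_1+v_2$ with $v_1=\min(v,\epsilon^2)$, so that $v_2\le Cb$. For $x,x'\ge0$,
$$|x-x'|\le\epsilon(x+x')+\frac{(\sqrt x-\sqrt{x'})^2}{2\epsilon}.$$
Apply this to the densities of $\pi$ and $\bar p$ with respect to $\pi+\mu$, and integrate against $v_1$. Bound the contribution of $v_2$ by (5) and $\int b\,\bar p\,d\mu\le C\delta$. This yields
$$|W-V|\le\epsilon(W+V)+\tfrac\epsilon4H^2(\pi,\bar p)+C(\epsilon\rho+\eta).$$
By convexity, $H^2(\pi,\bar p)\le\rho$. For $\epsilon\le1/2$ we conclude that $|W-V|\le C(\epsilon V+\epsilon\rho+\eta)$. Combining this with (6) proves (c). ∎

## C PROOF OF THEOREM 1

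Assume $R<\infty$ and let $J=J(g)$. Put
$$\mathcal I=I(g;h_T\mid J),\qquad i(m)=I(g;X^m\mid J).$$
Since $J$ is a function of $g$ with at most $N$ values, $\mathcal I$ and $i(n)$ differ from $I(g;h_T)$ and $I_n(w)$ by at most $\log N$. It suffices to prove the theorem for $\mathcal I$ and $i(n)$.

**Proof of (1).** Given $(J,h_{t-1})$, the posterior of $g$ lies in one cell, and $a_t\sim\pi_t$ is independent of $g$. Lemma 2(b,c) gives
$$\sigma^2I(g;a_t,y_t\mid J,h_{t-1})\le(1+C\epsilon)\,\mathbb E\,d(\pi_t,p_g)+C\eta .$$
Sum over $t$.

**Proof of (2).** A *packet of rate $\lambda$* consists of a random size and that many independent samples from $p_g$. The size is independent of $g$, lies in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ and has mean $\lambda$. In the setting of Lemma 2, if $\lambda\le2/\sigma^2$, part (a) shows that the information in a packet is within $C(\epsilon V+\delta)$ of $\lambda V$.

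Let $\lambda_\pm=(1\pm C_1\epsilon)/\sigma^2$. Choose $C_1$ large enough to absorb the terms $C\epsilon V$ in Lemma 2(a,c), and then choose $\epsilon_0\le1/C_1$. For every prior in one cell and every $\pi$, packets $S^\pm$ of rates $\lambda_\pm$ satisfy
$$I(g;S^-)-C(\epsilon\rho+\eta)\le I(g;a,y)\le I(g;S^+)+C(\epsilon\rho+\eta). \tag{7}$$

Fix one of the two rates. Let $S_1,\dots,S_T$ be packets that, given $g$, are independent of one another and of the history. Define
$$\Psi_t=I(g;h_t,S_{t+1},\dots,S_T\mid J),\qquad \mathcal F_t=(J,h_{t-1},S_{t+1},\dots,S_T).$$
By the chain rule,
$$\Psi_t-\Psi_{t-1}=I(g;a_t,y_t\mid\mathcal F_t)-I(g;S_t\mid\mathcal F_t).$$
Given $\mathcal F_t$, the posterior lies in one cell, $a_t\sim\pi_t$ is independent of $g$, and $S_t$ is a fresh packet. So (7) applies conditionally, and the corresponding $\rho$ has expectation $\mathbb E\,d(\pi_t,p_g)$.

We have $\Psi_T=\mathcal I$ and $\Psi_0=\mathbb E\,i(m_\pm)$, where $m_\pm$ is the total size of the packets. Summing over $t$,
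$$\mathbb E\,i(m_-)-C(\epsilon R+T\eta)\le\mathcal I\le\mathbb E\,i(m_+)+C(\epsilon R+T\eta). \tag{8}$$

The samples are conditionally i.i.d., so $i$ is nondecreasing and concave, with $i(0)=0$. Hence $|i(m)-i(n)|\le|m-n|\,i(n)/n$. The variable $m_\pm$ has mean $\lambda_\pm T$ and variance at most $T/4$, so $\mathbb E|m_\pm-n|\le C(\epsilon n+\sqrt n)$.

Finally, Lemma 2 gives $i(n)/n\le i(1)\le C(\epsilon^2+\delta)$. Therefore
$$\frac{i(n)}{\sqrt n}\le\epsilon\,i(n)+\frac{i(n)}{\epsilon n}\le\epsilon\,i(n)+C(1+\eta).$$
Thus $|\mathbb E\,i(m_\pm)-i(n)|\le C(\epsilon\,i(n)+1+\eta)$. Together with (8), this proves (2). ∎

## D PROOF OF THEOREM 3

The algorithm does not depend on $c$, so take $c=0$ and $g\sim w$. Let $R=\mathcal R_T(\mathsf G_w,w)$, which is finite. We will show that
$$R\le(1+C\epsilon)\,\sigma^2I(g;h_T)+CK. \tag{9}$$
The theorem follows by substituting (2) and moving the term $C\epsilon R$ to the left.

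**Step 1: removing the normalizer.** Put $z_1=0$. For $t\ge2$ and any function $f$, define
$$z_t=y_t-\frac1{t-1}\sum_{s<t}y_s,\qquad f^{(t)}=f-\frac1{t-1}\sum_{s<t}f(a_s),\qquad\sigma_t^2=\frac{t\,\sigma^2}{t-1}.$$
The Gaussian variables $\xi_t-\frac1{t-1}\sum_{s<t}\xi_s$ are uncorrelated, hence independent. So $z_t=g^{(t)}(a_t)+\sigma_t\zeta_t$ with independent standard normal $\zeta_t$. The usual update formula for a sum of squares gives
$$\min_c\sum_{s<t}\frac{(y_s-f(a_s)-c)^2}{\sigma^2}=\sum_{2\le s<t}\frac{(z_s-f^{(s)}(a_s))^2}{\sigma_s^2}.$$
It follows that $\pi_t$ depends only on $\mathcal Z_t=(a_s,z_s)_{s<t}$. Hence $\zeta_t$ is independent of $(g,\mathcal Z_t,a_t)$, and $w_t$ is the posterior of $g$ given $\mathcal Z_t$.

Define
$$\iota_t=I(g;z_t\mid\mathcal Z_t,a_t),\qquad\kappa_t=I(J;z_t\mid\mathcal Z_t,a_t).$$
By the chain rule and data processing, $\sum_t\iota_t\le I(g;h_T)$ and $\sum_t\kappa_t\le\log N$.

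**Step 2: the regret of one round.** Fix $t\ge2$. Let $u=g^{(t)}-\mathbb E[g^{(t)}\mid\mathcal Z_t]$ and $U=u(a_t)$, so that $|u|\le4B$. The function $u$ differs from $g-\hat r_t$ by a constant, so $p_g\propto e^u\pi_t$.

For fixed $g$ and $\mathcal Z_t$, let $\Lambda(s)=\log\int e^{su}d\pi_t$. The reverse divergence equals $\Lambda(1)-\Lambda'(0)$, and the forward divergence equals $\Lambda'(1)-\Lambda(1)$. By Lemma 1(i),
$$\mathbb E\,d(\pi_t,p_g)\le\tfrac12\mathbb EU^2+C\,\mathbb E|U|^3. \tag{10}$$
Lemma 1(ii), applied conditionally on $(\mathcal Z_t,a_t)$, gives
$$\tfrac12\mathbb EU^2\le\sigma_t^2\iota_t+C\,\mathbb E|U|^3. \tag{11}$$

**Step 3: the third moment.** Write $U=U_1+U_2$, where $U_1=\mathbb E[U\mid\mathcal Z_t,a_t,J]$.

Given $(\mathcal Z_t,a_t)$, the variable $z_t$ is sub-Gaussian with variance proxy $4B^2+2\sigma^2$. The variable $U_1$ is the change in its mean when we also condition on $J$. The transportation inequality for sub-Gaussian variables gives
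$$\mathbb EU_1^2\le2(4B^2+2\sigma^2)\kappa_t,\qquad\text{and so}\qquad\mathbb E|U_1|^3\le C\kappa_t .$$

Next let $\Delta=(g-g_J)^{(t)}(a_t)$. Then $U_2=\Delta-\mathbb E[\Delta\mid\mathcal Z_t,a_t,J]$ and
$$|\Delta|\le2\epsilon+2B\Big(\mathbf 1\{a_t\in E_g\}+\frac1{t-1}\sum_{s<t}\mathbf 1\{a_s\in E_g\}\Big).$$
Each event $a_s\in E_g$ has probability at most $e^{2B}\delta$. By Markov's inequality, $\mathbb P(|\Delta|>3\epsilon)\le C\delta/\epsilon\le C\eta$. Apply Lemma 1(iii) conditionally on $(\mathcal Z_t,a_t,J)$ and average:
$$\mathbb EU_2^2\le C(\epsilon^2+\eta),\qquad\mathbb E|U_2|^3\le12\epsilon\,\mathbb EU_2^2+C\eta .$$
Since $\mathbb EU^2=\mathbb EU_1^2+\mathbb EU_2^2$, we obtain
$$\mathbb E|U|^3\le C(\epsilon\,\mathbb EU^2+\kappa_t+\eta),\qquad\mathbb EU^2\le C(\epsilon^2+\kappa_t+\eta). \tag{12}$$

**Step 4: summation.** For $t>1+1/\epsilon$ we have $\sigma_t^2\le(1+\epsilon)\sigma^2$. If $\epsilon_0$ is small, then (10), (11) and the first part of (12) give
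$$\mathbb E\,d(\pi_t,p_g)\le(1+C\epsilon)\sigma^2\iota_t+C(\kappa_t+\eta).$$
For $2\le t\le1+1/\epsilon$, (10) and (12) give $\mathbb E\,d(\pi_t,p_g)\le C(\epsilon^2+\kappa_t+\eta)$. The first round costs at most $C$. Summing over $t$ proves (9). ∎

## E PROOF OF THEOREM 4

The lower bound in (b) follows from Theorem 2 by taking the supremum over $w$.

For (a), put $F(g)=(1+C\epsilon)\mathcal R_T(\mathsf A,g)+CK$. For the upper bound in (b), let $F$ be the constant $(1+C\epsilon)\sigma^2\mathcal C_n+CK$. In either case, for suitable $C$, Theorems 2 and 3 give
$$\mathcal R_T(\mathsf G_w,w)\le\mathbb E_wF\qquad\text{for every prior }w. \tag{13}$$

For fixed $T$, the functions $g\mapsto\mathcal R_T(\mathsf G_w,g)$ are uniformly equicontinuous in $L_2(\mu)$ as $w$ varies. Indeed, $e^{-2B}\le\pi_t\le e^{2B}$ implies three facts:

* $d(\pi_t,p_g)\le C$;
* $|d(\pi_t,p_g)-d(\pi_t,p_{g'})|\le C\|g-g'\|_2$;
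* with $c=0$, the laws of the history under $g$ and $g'$ have KL divergence at most $CT\|g-g'\|_2^2$.

Pinsker's inequality then gives the claim.

We can therefore partition $\mathcal G$ into finitely many sets, on each of which every $\mathcal R_T(\mathsf G_w,\cdot)$ varies by at most $1$. On a set where $F\equiv\infty$ there is nothing to prove. From each other set, choose a point $f_i$ at which $F$ is within $1$ of its infimum over the set.

The regret vectors $(\mathcal R_T(\mathsf G,f_i))_i$ of greedy algorithms form a bounded convex set. By the finite-dimensional minimax theorem and (13),
$$\inf_{\mathsf G}\max_i\big[\mathcal R_T(\mathsf G,f_i)-F(f_i)\big]=\max_w\inf_{\mathsf G}\big[\mathcal R_T(\mathsf G,w)-\mathbb E_wF\big]\le0,$$
where $w$ ranges over priors on the $f_i$. Choose $\mathsf G$ within $1$ of the infimum. Then $\mathcal R_T(\mathsf G,g)\le F(g)+3$ for all $g\in\mathcal G$. Since $K\ge1$, the additive $3$ is absorbed. ∎

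## F PROOF OF THEOREM 5

Let $\mathcal A=\{-1,0,1,2,\dots\}$, with $\mu(-1)=\mu(0)=1/3$ and $\mu(j)=4^{-j}$ for $j\ge1$. For $\theta\in\{0,1\}^{\mathbb N}$, define
$$r_\theta(-1)=0,\qquad r_\theta(0)=\sum_{j\ge1}\theta_j2^{-j},\qquad r_\theta(j)=\theta_j/j .$$
Let $\mathcal G$ consist of the normalized versions of these rewards.

If two sequences share their first $l$ digits, their rewards differ by at most $1/l$ everywhere. So the hypotheses of Corollary 1 hold. The two rewards also differ by $O(2^{-l})$ in $L_1(\mu)$, so their targets are within $O(2^{-l})$ in total variation and in both KL divergences.

(a) Suppose $\pi_t\le\Gamma$. Compare $\theta=0$ with the sequence whose only nonzero digit is the $j$-th, and call the targets $p$ and $p'$. The KL divergence between the two laws of the history is at most $T(1+\Gamma)4^{-j}/(2\sigma^2)$. Take the least $j$ for which this is at most $1/2$. Then $2^{-j}\asymp T^{-1/2}$, and the two laws are within $1/2$ in total variation.

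Comparing the masses of arms $0$ and $-1$ shows that $d^{\mathrm{TV}}(p,p')=\Omega(2^{-j})$. By the triangle inequality, for every $t\le T$,
$$\mathbb E\,d^{\mathrm{TV}}(\pi_t,p)+\mathbb E'd^{\mathrm{TV}}(\pi_t,p')\ge\tfrac12d^{\mathrm{TV}}(p,p')=\Omega(T^{-1/2}).$$
Summing over $t$ gives the first claim. Pinsker's and Jensen's inequalities at $t=T$ give the second.

(b) Pull each of the arms $-1,1,\dots,l$ exactly $m$ times. Estimate $\theta_j$ by comparing the difference between the sample means of arms $j$ and $-1$ with $1/(2j)$. Then play the target of the estimated sequence, padded with zeros.

Some digit is wrong with probability at most $l\exp(-m/(16\sigma^2l^2))$. For the first claim, take $l=\lceil\log_2T\rceil$ and $m=\lceil32\sigma^2l^2\log T\rceil$. For the second, take $l=\lfloor T^{1/4}\rfloor$ and $m=\lfloor(T-1)/(l+1)\rfloor$. ∎

## G PROOF OF THEOREM 6

Here $C'$ depends only on $L$ and $\sigma$, and $[u]$ denotes $u$ clipped to $[-L,L]$. Let $\varphi(u)=e^u-1-u$, which satisfies $\varphi(u)\ge\frac13\min(u^2,|u|)$.

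For a density $\pi$, write $\ell=g-\log\pi$. The integrand in the definition of $M$ is then $\pi\varphi(\ell)\ge0$, interpreted as $p_g$ where $\pi=0$. Its integral over all of $\mathcal A$ is $\mathrm{KL}(\pi\|p_g)$, so $\mathcal M_T\le\mathcal R_T^*$. Since $\varphi(u)\ge(1-2/e)e^u$ for $u\ge1$, we also have
$$\pi(|\ell|>L)+\int_{\{|\ell|>L\}}|\ell|\,d\pi+p_g(\ell>L)\le C'M(\pi,p_g). \tag{14}$$

### G.1 Upper bound

Assume $\mathcal M_T<\infty$. Let $\mathsf A$ have mode-finding regret at most $\mathcal M_T+1$, and let $p_{g_1},\dots,p_{g_N}$ be a Hellinger $\gamma$-cover. With $\Phi$ the standard normal distribution function, define
$$F_f(a,a')=\Phi\Big(\frac{f(a)-f(a')}{\sqrt2\,\sigma}\Big).$$

**The algorithm.** We play in pairs of rounds and simulate $\mathsf A$. At the start of a pair, let $\pi$ be the distribution that $\mathsf A$ would play next.

1. Put $f_j=[g_j-\log\pi]$, and regard $F_{f_j}$ as the forecast of expert $j$. Let $\bar F$ be the average forecast, with weights proportional to $\exp(-\frac12\cdot\text{past squared loss})$.
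2. Choose $f\in\{f_1,\dots,f_N\}$ minimizing $\|F_f-\bar F\|$, where the norm is that of $L_2(\pi\otimes\pi)$.
3. Draw $a,a'$ independently from $\tilde\pi\propto e^f\pi$, and observe $y,y'$. Score the experts against the label $\mathbf 1\{y-\log\pi(a)>y'-\log\pi(a')\}$.
4. With probability $e^{-2L}\pi(a)/\tilde\pi(a)$, pass $(a,y)$ to $\mathsf A$.

We have $e^{-2L}\le\tilde\pi/\pi\le e^{2L}$. Step 4 succeeds with probability exactly $e^{-2L}$, and on success $\mathsf A$ receives a query distributed as $\pi$. So $\mathsf A$ is simulated faithfully, and each of its steps lasts $e^{2L}$ pairs in conditional expectation. Writing $\sum$ for the sum over pairs and $M=M(\pi,p_g)$,
$$\mathbb E\sum M\le e^{2L}(\mathcal M_T+1). \tag{15}$$

**Estimation error.** Fix $j$ with $H(p_{g_j},p_g)\le\gamma$. The map $x\mapsto[2\log x]$ is Lipschitz. Applying it at $\sqrt{p_g/\pi}$ and $\sqrt{p_{g_j}/\pi}$ gives $\|F_{f_j}-F_{[\ell]}\|^2\le C'\gamma^2$. By (14), $\|F_{[\ell]}-F_\ell\|^2\le C'M$.

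For squared loss on $[0,1]$, the weighted average in step 1 has regret at most $2\log N$ against each expert (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The label has conditional mean $F_\ell(a,a')$. Taking expectations and using the bounds on $\tilde\pi/\pi$,
$$\mathbb E\sum\|\bar F-F_\ell\|^2\le C'\Big(\log N+\mathbb E\sum\|F_{f_j}-F_\ell\|^2\Big).$$

By the choice of $f$, we have $\|F_f-F_{[\ell]}\|\le\|F_{f_j}-\bar F\|+\|\bar F-F_{[\ell]}\|$. Since $\Phi'$ is bounded below on bounded intervals, $\operatorname{Var}_\pi(f-[\ell])\le C'\|F_f-F_{[\ell]}\|^2$. Combining these bounds,
$$\mathbb E\sum\operatorname{Var}_\pi(f-[\ell])\le C'\Big(\log N+T\gamma^2+\mathbb E\sum M\Big). \tag{16}$$

**Regret.** Let $Z=\int e^{[\ell]}d\pi\ge e^{-L}$ and $q=e^{[\ell]}\pi/Z$. Then
$$\mathrm{KL}(\tilde\pi\|p_g)=\mathrm{KL}(\tilde\pi\|q)+\int([\ell]-\ell)\,d\tilde\pi-\log Z .$$
The first term is at most $C'\operatorname{Var}_\pi(f-[\ell])$, by the integral formula in the proof of Lemma 1(i). The second is at most $C'M$, by (14). For the third,
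$$-\log Z\le e^L(1-Z)_+\le e^Lp_g(\ell>L)\le C'M .$$
Use (15) and (16), and optimize over $\gamma$.

### G.2 Lower bound

Let an algorithm have worst-case regret at most $R$, where $0<R<\infty$, and put $\gamma^2=16R/T$. Draw $g$ uniformly from any $N$ targets that are $\gamma$-separated in Hellinger distance, and take $c=0$.

By convexity, $\bar\pi=\frac1T\sum_t\pi_t$ satisfies $\mathbb EH^2(\bar\pi,p_g)\le\gamma^2/16$. So the target nearest to $\bar\pi$ is correct with probability at least $3/4$. Fano's inequality gives $\frac34\log N\le I(g;h_T)+\log2$.

Given $g$, the past and $a_t$, the variable $y_t-\log\pi_t(a_t)$ has law $\mathcal N(\ell_t,\sigma^2)$, where $\ell_t=g(a_t)-\log\pi_t(a_t)$. Hence, for any fixed law $Q$,
$$I(g;h_T)\le\sum_t\mathbb E\,\mathrm{KL}\big(\mathcal N(\ell_t,\sigma^2)\|Q\big).$$
Let $Q$ be the mixture of $\mathcal N(0,\sigma^2)$ and the standard Laplace law, with weights $1-1/T$ and $1/T$. Then
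$$\mathrm{KL}\big(\mathcal N(u,\sigma^2)\|Q\big)\le\min\Big\{\frac{u^2}{2\sigma^2}+\frac2T,\ \log T+|u|+C'\Big\}\le\frac2T+C'\sqrt{\log T}\,\varphi(u).$$
The last step uses the first bound when $|u|\le\sqrt{\log T}$ and the second otherwise.

Since $\sum_t\mathbb E\varphi(\ell_t)\le R$, we get $\log N\le C'(1+R\sqrt{\log T})$. A maximal separated set is a cover, so
$$\log N_H\big(4\sqrt{R/T}\big)\le C'\big(1+R\sqrt{\log T}\big). \tag{17}$$
Adding $T\gamma^2=16R$ and letting $R\downarrow\mathcal R_T^*$ proves the bound on $\mathcal D_T$.

If $\mathcal R_T^*=o(T)$, then $\mathcal M_T=o(T)$, and (17) shows that $N_H(\gamma)<\infty$ for all $\gamma>0$. Conversely, total boundedness gives $\mathcal D_T=o(T)$, and the upper bound applies.

Finally, suppose $|g|\le L$ for all $g\in\mathcal G$. Playing $\mu$ shows that $\mathcal M_T=0$. In the bound on $I(g;h_T)$, use the reference law $\mathcal N([\log\pi_t(a_t)],\sigma^2)$ for $y_t$. Since
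$$(g(a_t)-[\log\pi_t(a_t)])^2\le\min(\ell_t^2,4L^2)\le C'\varphi(\ell_t),$$
we get $I(g;h_T)\le C'R$, which removes the factor $\sqrt{\log T}$. ∎
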